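# Minimal Volume of Confidence Regions for Singular Subspaces and the Cost of Truncating the SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a confidence region for the singular subspaces of a rank-$r$ matrix can be. The matrix has size $d_1\times d_2$ with $d_1\le d_2$, has known singular values $\lambda_1\ge\dots\ge\lambda_r$, and is observed in i.i.d. standard Gaussian noise. We assume $r=o(d_1)$ and $\lambda_r\gg\sqrt{d_2}$. Put $p=r(d_1+d_2-2r)$ and $\gamma^2=(d_1-r)(d_2-r)\sum_j\lambda_j^{-2}$.

First, we characterize the minimal log-volume up to $o(\sqrt p)$. Second, we show that the best region computed from the truncated SVD and $\beta$ further bits per entry has log-volume larger by $4^{-\beta}\gamma^2/2+o(\gamma^2+\sqrt p)$. For dimensions of order $d$ and singular values of order $\lambda$, the truncated SVD is therefore efficient if and only if $\lambda\gg r^{1/4}d^{3/4}$. Third, when $r^3\log^2d_2=o(d_2)$, the likelihood ratio region attains the minimum. If also $\lambda_r\gg\sqrt{rd_2}$, we compute the excess volume of the region of Xia (2021). No condition on eigen-gaps, the condition number or the aspect ratio is needed.

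## 1. Introduction

The singular value decomposition (SVD) is the standard tool for reducing a noisy matrix. One keeps the leading singular vectors and values and discards the rest as noise. For point estimation this practice is well supported. The bounds of Davis and Kahan (1970) and Wedin (1972) control the error of the empirical subspaces, and Cai and Zhang (2018) established minimax rates.

Inference needs finer results. Benaych-Georges and Nadakuditi (2012) found the limits of the angles between empirical and true singular vectors, and Bao, Ding and Wang (2021) found their fluctuations at fixed rank. Normal approximations of the projection distance are due to Koltchinskii and Lounici (2017) for covariance operators and to Agterberg (2026) for common subspaces. Chang and Cape (2025) treat the largest row-wise error.

Our starting point is Xia (2021). Using an explicit series for the empirical projectors and bias corrections of every order, he constructed a confidence region that is valid as soon as the subspaces are consistently estimable. Within that regime, his signal condition cannot be weakened. We ask how far the region itself can be shrunk. Minimax rates determine only the order of its diameter, which leaves its volume undetermined by an exponential factor. It turns out that, well inside the consistency regime, every region computed from the truncated SVD is exponentially too large.

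We observe
$$Y=M+Z\in\mathbb R^{d_1\times d_2},\qquad M=U\Lambda V^\top,\qquad Z_{jk}\overset{\rm i.i.d.}{\sim}\mathcal N(0,1).$$
Here $\Lambda={\rm diag}(\lambda_1,\dots,\lambda_r)$ is positive and non-increasing, and $d_1\le d_2$ without loss of generality. Let $T=\hat U\hat\Lambda\hat V^\top$ be the rank-$r$ truncated SVD of $Y$, and let $R=Y-T$ be the residual. Write
$$a=d_1-r,\quad b=d_2-r,\quad d_\star=a+b,\quad p=rd_\star,\quad n=ab,$$
$$s=\|\Lambda^{-1}\|_{\rm F}^2,\qquad \gamma^2=ns,\qquad \rho=\gamma^2+\sqrt p .$$
All limits are taken along sequences satisfying
$$r/d_1\to0\qquad\text{and}\qquad d_2/\lambda_r^2\to0. \tag{A}$$
As in Xia's region, $\Lambda$ is treated as known, which only strengthens the lower bounds. Under (A) we obtain the following results.

1. The minimal log-volume at level $1-\alpha$ is $-\mathcal I+z_\alpha\sqrt{p/2}+o(\sqrt p)$. Here $\mathcal I$ is a mutual information and $z_\alpha=\Phi^{-1}(1-\alpha)$.
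2. Using only $T$ costs $\gamma^2/2+o(\rho)$ in log-volume. If $\beta n$ arbitrary bits about $Y$ are also kept, the cost is $4^{-\beta}\gamma^2/2+o(\rho)$. This is our main result.
3. When $\gamma\to\infty$, one explicit test on the residual shrinks Xia's region by almost the factor $e^{-\gamma^2/2}$, with vanishing loss of coverage. When $r^3\log^2d_2=o(d_2)$, the likelihood ratio region is optimal.
4. When $r^3\log^2d_2=o(d_2)$ and $rd_2=o(\lambda_r^2)$, we evaluate $\mathcal I$ and split the excess log-volume of Xia's region into three explicit terms.

Several ingredients come from earlier work. The link between the size of confidence sets and testing is due to Pratt (1961), and our use of the information density follows the pattern of Polyanskiy, Poor and Verdú (2010). Miolane (2017) and Luneau, Macris and Barbier (2020) computed the mutual information of rank-one models to precision $o(d_2)$ when $\lambda_r\asymp\sqrt{d_2}$ and $d_1\asymp d_2$. That a maximum likelihood estimator loses information through curvature is classical in fixed dimension (Efron, 1975), and $\gamma^2$ plays the role of this curvature. Summaries with few bits were studied for fixed-dimensional models by Hayashi and Tan (2018). Our upper bound with extra bits uses spherical random coding (Sakrison, 1968). Our lower bound uses a dimensional form of the transport inequality of Talagrand (1996), as in Bai, Wu and Özgür (2020). The step that connects these tools to the SVD is Lemma 2.

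Section 2 gives the minimal volume and Section 3 the cost of truncation. Section 4 presents improved regions, and Section 5 evaluates Xia's region. Proofs are in Section 6 and the Appendix.

## 2. Minimal volume of confidence regions

Let $\mathbb G$ be the set of pairs $\theta=(P,Q)$ of rank-$r$ orthogonal projectors on $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$. It has dimension $p$. Let $\nu$ be its invariant probability measure. The parameter is $\theta_0=(P_0,Q_0)=(UU^\top,VV^\top)$, and its estimate is $\hat\theta=(\hat P,\hat Q)=(\hat U\hat U^\top,\hat V\hat V^\top)$.

A *region* is a set $\mathcal C\subset\mathbb G$ that depends measurably on $Y$ and on an independent random seed $\omega$. It has *level* $1-\alpha$ if it covers $\theta_0$ with probability at least $1-\alpha$ for all $U,V$. Its *volume* is $\sup_{Y,\omega}\nu(\mathcal C)$. Let $v_\alpha$ be the infimum of the volume over regions of level $1-\alpha$.

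Denote by $\mathcal I$ the mutual information between $\theta_0$ and $Y$ when $U$ and $V$ are independent uniform orthonormal frames.

**Theorem 1.** *Under (A), for every fixed $\alpha\in(0,1)$,*
$$\log v_\alpha=-\mathcal I+z_\alpha\sqrt{p/2}+o(\sqrt p).$$

So $\sqrt p$ is the relevant scale. An excess of $o(\sqrt p)$ in log-volume is worth a vanishing change of level, and an excess of order $\sqrt p$ is worth a fixed change.

**Remark 1.** Our lower bounds also hold for the maximal expected volume. Indeed, emptying a region whenever its measure exceeds $p$ times that expectation lowers the level by at most $1/p$, and $\log p=o(\sqrt p)$.

## 3. The cost of truncating the SVD

For $\beta\ge0$, a *$\beta$-region* is a region that depends only on $(T,W,\omega)$, where $W=W(Y,\omega)$ takes at most $2^{\beta n}$ values. No restriction is placed on how $W$ is computed. Let $v_\alpha(\beta)$ be the infimum of the volume over $\beta$-regions of level $1-\alpha$. The case $\beta=0$ consists of the regions computed from the truncated SVD.

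**Theorem 2.** *Under (A), for fixed $\alpha\in(0,1)$ and $\beta\ge0$,*
$$\log\frac{v_\alpha(\beta)}{v_\alpha}=4^{-\beta}\,\frac{\gamma^2}{2}+o(\gamma^2+\sqrt p).$$

Applying Theorems 1 and 2 at all levels gives a statement about coverage.

**Corollary 1.** *Assume (A) and $\gamma^2/\sqrt{2p}\to\tau\in[0,\infty]$. The best level of a $\beta$-region of volume at most $v_\alpha$ converges to $\Phi(z_\alpha-4^{-\beta}\tau)$.*

Call the truncated SVD *efficient* if $\log v_\alpha(0)=\log v_\alpha+o(\sqrt p)$. By Theorem 2, this holds if and only if $\gamma^2=o(\sqrt p)$. When $d_1\asymp d_2\asymp d$ and all $\lambda_j\asymp\lambda$, the condition reads
$$\lambda\gg r^{1/4}d^{3/4}.$$
Xia's region is already valid for $\lambda\gg\sqrt{rd}$. Strictly between these two orders, a $0$-region of volume $v_\alpha$ has level tending to zero. For example, take $r$ fixed, $d_1=d_2=d$ and $\lambda_j=d^{1/2+\epsilon}$ with $0<\epsilon<1/4$. The loss in volume is then $\exp\{(r/2+o(1))d^{1-2\epsilon}\}$.

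**Remark 2.** Letting $\beta\downarrow0$ shows that $o(d_1d_2)$ extra bits do not reduce the leading term of the loss. For instance, it does not help to store $o(d_1/\log d_2)$ further singular triplets with $O(\log d_2)$ bits per number. If $\gamma^2\gtrsim\sqrt p$, no fixed number of bits per entry restores efficiency.

**Remark 3.** The lost information sits in $(I-\hat P)M(I-\hat Q)$, the part of the signal left in the residual. This matrix is a product of the left and right estimation errors, and its Frobenius norm is about $\gamma$. It is unchanged when both errors change sign. Thus the residual does not indicate in which direction to move $\hat\theta$. It indicates which left errors go with which right errors.

## 4. Confidence regions that use the residual

Call a subset of $\mathbb G$ *symmetric* if it is invariant under all orthogonal maps of $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$ that fix the columns of $\hat U$ and $\hat V$. Any region defined through the principal angles to $\hat\theta$ is symmetric.

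Put $\hat\gamma=\sqrt n\,\|\hat\Lambda^{-1}\|_{\rm F}$. For fixed $c\in(0,1)$, define the following set, which does not require $\Lambda$:
$$\mathcal F=\Big\{(P,Q):\ \langle R,PTQ\rangle>c\,\hat\gamma\,\big\|(I-\hat P)PTQ(I-\hat Q)\big\|_{\rm F}\Big\}.$$

**Theorem 3.** *Assume (A) and $\gamma\to\infty$. With probability tending to one, uniformly in $U,V$, we have $\theta_0\in\mathcal F$ and*
$$\nu(\mathcal C\cap\mathcal F)\le\nu(\mathcal C)\,e^{-(c^2-o(1))\gamma^2/2}\quad\text{for every symmetric }\mathcal C .$$

To reach the precision of Theorem 1, consider the likelihood ratio statistic
$$\ell(\theta)=\|T\|_{\rm F}^2-\|PYQ\|_{\rm F}^2 .$$
The law of $\ell(\theta_0)$ depends only on $(d_1,d_2,\Lambda)$ and can be simulated. Let $t_\alpha$ be its $(1-\alpha)$-quantile. Then $\mathcal L_\alpha=\{\theta:\ell(\theta)\le t_\alpha\}$ has level $1-\alpha$.

**Theorem 4.** *Assume (A) and $r^3\log^2d_2=o(d_2)$. Then $\log\nu(\mathcal L_\alpha)\le\log v_\alpha+o_P(\sqrt p)$.*

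## 5. Volume of the projection distance region

Let ${\rm dist}^2(\theta,\hat\theta)=\|P-\hat P\|_{\rm F}^2+\|Q-\hat Q\|_{\rm F}^2$ and $\sigma=\sqrt{8d_\star}\|\Lambda^{-2}\|_{\rm F}$. Put
$$B_\infty=\sum_{j=1}^rB^{(j)},\qquad B^{(j)}=\frac2{\lambda_j^2}\Big(a\,\frac{\lambda_j^2+b}{\lambda_j^2+a}+b\,\frac{\lambda_j^2+a}{\lambda_j^2+b}\Big).$$
Xia (2021) proved that $({\rm dist}^2(\theta_0,\hat\theta)-B_\infty)/\sigma$ is asymptotically standard normal if $rd_2=o(\lambda_r^2)$, $r^3=o(d_2)$ and $\sqrt r=O(\lambda_r^2\|\Lambda^{-2}\|_{\rm F})$. With this centering, his region is
$$\mathcal M_\alpha=\{\theta:|{\rm dist}^2(\theta,\hat\theta)-B_\infty|\le z_{\alpha/2}\sigma\}.$$

Let ${\rm vol}$ be the Riemannian volume on $\mathbb G$ for the metric that agrees infinitesimally with ${\rm dist}/\sqrt2$. Define
$$\mathcal I_0=\log{\rm vol}(\mathbb G)-\frac p2\log(2\pi e)+\frac{d_\star}2\sum_{j=1}^r\log(\lambda_j^2+d_\star),\qquad \kappa=\frac{\sqrt r\,\|\Lambda^{-2}\|_{\rm F}}{s}\ge1 .$$

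**Theorem 5.** *Assume (A), $r^3\log^2d_2=o(d_2)$ and $rd_2=o(\lambda_r^2)$. Then $\mathcal I=\mathcal I_0-\frac32\gamma^2+o(\rho)$, and*
$$\log\frac{\nu(\mathcal M_\alpha)}{v_\alpha}=\frac{\gamma^2}2+\frac p2\log\frac{r^{-1}\sum_jB^{(j)}}{(\prod_jB^{(j)})^{1/r}}+(\kappa z_{\alpha/2}-z_\alpha)\sqrt{\frac p2}+o(\gamma^2+\kappa\sqrt p).$$
*The same formula holds for the ball $\{{\rm dist}^2(\theta,\hat\theta)\le B_\infty+z_\alpha\sigma\}$, with $z_\alpha$ in place of $z_{\alpha/2}$.*

The three terms for $\mathcal M_\alpha$ are non-negative. They come from discarding the residual, from weighting all singular directions equally, and from using a two-sided critical value. With equal singular values, the ball has only the first loss. It is then optimal among $0$-regions up to $o(\rho)$, and optimal among all regions up to $o(\sqrt p)$ exactly when $\gamma^2=o(\sqrt p)$.

## 6. Proofs

### 6.1. Notation and lemmas

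From now on $U,V$ are independent uniform frames. This loses nothing. A region of level $1-\alpha$ has average coverage at least $1-\alpha$. Conversely, one can rotate $Y$ by uniform orthogonal matrices stored in $\omega$ and rotate the region back. This turns average coverage into coverage at every $U,V$, and it preserves the class of $\beta$-regions.

For a statistic $X$, let $\pi(\cdot\mid X)$ be the posterior density of $\theta_0$ with respect to $\nu$. Put $i_X=\log\pi(\theta_0\mid X)$, so that $\mathcal I=\mathbb E\,i_Y$. The set $\{\pi(\cdot\mid X)\ge1/v\}$ has measure at most $v$, and it covers $\theta_0$ when $i_X\ge-\log v$. In the other direction, integrating the posterior gives, for every region,
$$\mathbb P\big(\theta_0\in\mathcal C,\ \nu(\mathcal C)\le v,\ i_Y\le t\big)\le ve^t. \tag{1}$$

The letter $f$ denotes densities. If $X$ has density $f$ and $q$ is a sub-probability density, both possibly conditional, then $\mathbb E[q(X)/f(X)]\le1$. Hence
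$$q(X)/f(X)=O_P(1). \tag{2}$$

Subscripts $11,12,21,22$ denote blocks in the bases $(U,U_\perp)$ and $(V,V_\perp)$. Put $\chi=\|Z_{12}\|_{\rm F}^2+\|Z_{21}\|_{\rm F}^2\sim\chi^2_p$. The matrix $\Gamma$ is an independent $a\times b$ standard Gaussian matrix, with density $\phi$. We use standard bounds for Gaussian matrices (Vershynin, 2010). In particular, $\|Z\|\le3\sqrt b$ with probability tending to one, and so $\max_j|\hat\lambda_j/\lambda_j-1|=o_P(1)$.

Choose complements $\hat U_\perp,\hat V_\perp$ as measurable functions of $\hat\theta$ alone, and set
$$N=\hat U_\perp^\top Y\hat V_\perp,\qquad A_1=\hat U_\perp^\top U\Lambda,\qquad A_2=\hat V_\perp^\top V\Lambda,$$
$$D=\hat U_\perp^\top M\hat V_\perp=A_1\Lambda^{-1}A_2^\top,\qquad H_\theta=\hat U_\perp^\top PTQ\hat V_\perp,\qquad H_0=H_{\theta_0}.$$
For $G\in\mathbb R^{a\times b}$, let
$$\mathcal F_t(G)=\{\theta:\langle G,H_\theta\rangle>t\|H_\theta\|_{\rm F}\}.$$
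The maps that define symmetric sets form the group $O(a)\times O(b)$. They fix $T$ and send $H_\theta$ to $O_1H_\theta O_2^\top$.

*Perturbation bounds.* We always have $\|R\|\le\|Z\|$ and $\|T-M\|\le2\|Z\|$. Since $\hat U_\perp^\top M=\hat U_\perp^\top(M-T)$, it follows that $\|\hat P-P_0\|\le2\|Z\|/\lambda_r$, and likewise for $\hat Q$. Therefore each of
$$U^\top R,\quad RV,\quad T_{22}=U_\perp^\top\hat P(T-M)V_\perp,\quad D=\hat U_\perp^\top P_0(M-T)\hat V_\perp,\quad \hat PZ\hat Q-P_0ZQ_0 \tag{3}$$
has rank at most $2r$ and operator norm at most $4\|Z\|^2/\lambda_r$. Consequently,
$$\Xi:=R-(I-P_0)Y(I-Q_0)\quad\text{satisfies}\quad\|\Xi\|_{\rm F}\le C\sqrt r\,\|Z\|^2/\lambda_r. \tag{4}$$

*Change of variables.* Let $S$ be the $r\times r$ matrix of $T$ in orthonormal bases chosen from $\hat\theta$. Then
$$dY=(\det\hat\Lambda)^{d_\star}w(N)\,d{\rm vol}(\hat\theta)\,dS\,dN,\qquad w(N)=\mathbf 1_{\{\|N\|<\hat\lambda_r\}}\prod_{j=1}^r\det\Big(I-\frac{NN^\top}{\hat\lambda_j^2}\Big). \tag{5}$$
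To see this, take $S$ diagonal. Tilting the $j$-th pair of singular vectors by $(x,y)\in\mathbb R^a\times\mathbb R^b$ changes the off-diagonal blocks of $Y$ by $(\hat\lambda_jx-Ny,\ \hat\lambda_jy-N^\top x)$. This linear map has determinant $\hat\lambda_j^{d_\star}\det(I-NN^\top/\hat\lambda_j^2)$.

Lemmas 1–3 assume (A). Lemma 2 is proved in Section 6.2 and the others in the Appendix.

**Lemma 1.**

1. $\|A_1^\top A_1/a-I\|+\|A_2^\top A_2/b-I\|=o_P(1)$.
2. $\|H_0-D\|_{\rm F}=o_P(\gamma)$. *Each of $D$, $H_0$ and $T_{22}$ has Frobenius norm $(1+o_P(1))\gamma$.*
3. *There are orthogonal $O,O'$, depending on $(U,V,Z)$, with $\|N-OZ_{22}O'\|=o_P(\sqrt b)$. In particular, $\|N\|_{\rm F}^2=(1+o_P(1))n$.*

**Lemma 2.** *Let $\varrho\to\infty$ with $\varrho\ge\gamma^2$. For every function $G=G(Y,\omega)\in\mathbb R^{a\times b}$ with $\|G\|\le3\sqrt b$,*
$$\langle G,H_0\rangle=s\langle G,N\rangle+o_P(\varrho).$$
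*Moreover, $\|U^\top R\|_{\rm F}^2$ and $\|RV\|_{\rm F}^2$ both equal $\gamma^2+o_P(\varrho)$.*

**Lemma 3.** *We have $i_Y-i_T\le\gamma^2/2+o_P(\rho)$ and $\log f(N\mid T)\le-\frac n2\log(2\pi e)+o_P(n)$.*

Let $\sigma_k(\cdot)$ denote singular values, and put
$$\mathcal K_\varepsilon=\{G:\sigma_k(G)\le\mathbb E\sigma_k(\Gamma)+\varepsilon\sqrt b\ \text{ for all }k\}.$$
By Gaussian concentration and a union bound, $\mathbb P(\Gamma\in\mathcal K_\varepsilon)\to1$ if $\varepsilon\to0$ slowly enough.

**Lemma 4.** *There is an absolute constant $C$ such that, for symmetric $\mathcal C$, $G\in\mathcal K_\varepsilon$ and $t\ge0$,*
$$\nu(\mathcal C\cap\mathcal F_t(G))\le\nu(\mathcal C)\exp\Big(-\frac{t^2}{2(1+C\varepsilon)^2}\Big).$$

**Lemma 5** (cf. Bai, Wu and Özgür, 2020, Theorem 2.3). *Let $\xi\in\mathbb R^n$ be bounded, with finite conditional differential entropy $h(\xi\mid\Sigma)$. There is a function $G=G(\xi,\Sigma)$ that is standard Gaussian, is independent of $\Sigma$, and satisfies $\mathbb E\langle G,\xi\rangle\ge n\,e^{h(\xi\mid\Sigma)/n}/\sqrt{2\pi e}$.*

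### 6.2. Proof of Lemma 2

By Lemma 1, there is $\varepsilon\to0$ with $\varepsilon\ge\sqrt b/\lambda_r$ such that, with probability tending to one, $\|N\|\le3\sqrt b$ and
$$\big|\|N\|_{\rm F}^2/n-1\big|,\quad\|A_1^\top A_1/a-I\|,\quad\|A_2^\top A_2/b-I\|,\quad\|H_0-D\|_{\rm F}/\gamma\ \le\ \varepsilon .$$
These bounds are unchanged when $O(a)\times O(b)$ moves $(U,V)$ with $Y$ fixed. Condition on $(Y,\omega)$ and on the orbit of $(U,V)$, assume the bounds, and write $\mathbb E_*$ for the conditional expectation. Note that $\|D\|_{\rm F}^2=(1+O(\varepsilon))\gamma^2$ and $\|D\|\le2\varepsilon\sqrt a$.

On the orbit, $A_i=O_i\bar A_i$, $D=O_1\bar DO_2^\top$ and $H_0=O_1\bar HO_2^\top$, where the barred matrices are fixed. Since $\langle Y,M\rangle=\langle T,M\rangle+\langle N,D\rangle$, the pair $(O_1,O_2)$ has density proportional to $e^y$ with respect to Haar measure, where $y=\langle N,D\rangle$.

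*Step 1: integration by parts.* Put $x=\langle G,D\rangle$. For $i<j\le b$, let $\partial_{ij}$ be the derivative along $D\mapsto D\exp\{t(e_ie_j^\top-e_je_i^\top)\}$. Then $\sum\partial_{ij}^2x=-(b-1)x$ and $\sum(\partial_{ij}x)^2\le Cb\gamma^2$. Define
$$J=\frac{\sum\partial_{ij}x\,\partial_{ij}y}{b-1}=\frac{{\rm tr}(N^\top DD^\top G)-{\rm tr}(D^\top ND^\top G)}{b-1},$$
so that $|J|\le C\gamma^2$. For a constant $m$, the Haar integral of $\partial_{ij}[(x-m)e^y\partial_{ij}x]$ vanishes. Summing over $i<j$ gives $\mathbb E_*[(x-m)(x-J)]\le C\gamma^2$, and hence
$$\mathbb E_*(x-m)^2\le2C\gamma^2+\mathbb E_*(J-m)^2. \tag{6}$$

*Step 2: change of measure.* Taking $G=N$ and $m=0$ in (6) gives $\mathbb E_*y^2\le C\varrho^2$. The Haar mean of $e^y$ is at least one, by Jensen's inequality. Thus, for every event $\mathcal B$ and every $L>0$,
$$\mathbb P_*(\mathcal B)\le C/L^2+e^{L\varrho}\,{\rm Haar}(\mathcal B). \tag{7}$$

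*Step 3: Haar concentration.* A function on $SO(k)$, $k\ge3$, that is $K$-Lipschitz for the Frobenius norm deviates from its mean by $t$ with probability at most $2e^{-ckt^2/K^2}$ (Meckes, 2019, Chapter 5). The functions below depend on $O_i$ only through $A_i$. Since $r<a$, their laws under $O(k)$ and $SO(k)$ coincide. In each row, the other rotation is held fixed.

| Function | Variable | Lipschitz constant | Haar mean |
|---|---|---|---|
| $J$ | $O_1$ | $C\varepsilon\gamma\sqrt a$ | $s\langle G,N\rangle+o(\gamma^2)$ |
| $\langle G,H_0-D\rangle$ | $O_2$ | $C\varepsilon\gamma\sqrt b$ | $0$ |
| $\Vert U^\top R\Vert_{\rm F}=\Vert N^\top A_1\Lambda^{-1}\Vert_{\rm F}$ | $O_1$ | $C\varepsilon\sqrt a$ | $(1+o(1))\gamma+O(\varepsilon)$ |
| $\Vert RV\Vert_{\rm F}=\Vert NA_2\Lambda^{-1}\Vert_{\rm F}$ | $O_2$ | $C\varepsilon\sqrt b$ | $(1+o(1))\gamma+O(\varepsilon)$ |

In the first row, each trace in $J$ has Lipschitz constant at most $2\|N\|\|G\|\|D\|\|D\|_{\rm F}$. The first trace has mean $\|D\|_{\rm F}^2\langle G,N\rangle/a$. The second has mean $O(b\gamma^2/a)$, because $\mathbb E\,{\rm tr}(O_1^\top XO_1^\top X')=\langle X,X'\rangle/a$. The stated mean follows from $|\langle G,N\rangle|\le9n$ and $a\to\infty$. In the last two rows, the mean square is $(1+O(\varepsilon))\gamma^2$ and the variance is $O(\varepsilon^2)$.

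Fix $\delta>0$. Deviations of $\delta\varrho$ in the first two rows, or of $\delta\sqrt\varrho$ in the last two, have Haar probability at most $2e^{-c\delta^2\varrho/\varepsilon^2}$. By (7), their $\mathbb P_*$-probability tends to zero uniformly. This proves the claims about $R$, and it gives $\langle G,H_0-D\rangle=o_P(\varrho)$.

Finally, take $m=s\langle G,N\rangle$. Since $|J-m|\le C\varrho$, the first row gives $\mathbb E_*(J-m)^2=o(\varrho^2)$. Now (6) yields $x=m+o_P(\varrho)$. ∎

### 6.3. Proof of Theorem 1

We show that
$$i_Y=\mathcal I-(\chi-p)/2+o_P(\sqrt p). \tag{8}$$
We have $i_Y=\log f(Y\mid\theta_0)-\log f(Y)$, and both densities are Gaussian mixtures. For fixed $U,V$, differentiation in $Z$ gives $\nabla i_Y=\mathbb E[M\mid Y,\theta_0]-\mathbb E[M\mid Y]$. Therefore
$$\nabla(i_Y+\chi/2)=\big(\mathbb E[M\mid Y,\theta_0]-P_0YQ_0\big)+\Xi+\big(T-\mathbb E[M\mid Y]\big).$$

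The first term equals $-\mathbb E[P_0ZQ_0\mid Y,\theta_0]$ and has mean square at most $r^2$. The second is bounded by (4). For the third, the map $X\mapsto(2\hat P-I)X(2\hat Q-I)$ fixes $Y$ and preserves the prior, so it fixes $\mathbb E[M\mid Y]$. It follows that
$$T-\mathbb E[M\mid Y]=\mathbb E\big[\hat PZ\hat Q-\hat U_\perp D\hat V_\perp^\top\ \big|\ Y\big],$$
which is controlled by (3).

The gradient thus has mean square at most $C(r^2+rb^2/\lambda_r^2)=o(p)$. By invariance, the mean of $i_Y+\chi/2$ given $U,V$ is $\mathcal I+p/2$. The Gaussian Poincaré inequality now gives (8).

Let $\log v=-\mathcal I+z\sqrt{p/2}$ with $z$ fixed. By (8), the coverage of $\{\pi(\cdot\mid Y)\ge1/v\}$ tends to $\Phi(z)$. By (1), any region of volume at most $v$ has coverage at most $\mathbb P(i_Y>-\log(pv))+1/p$, which has the same limit. ∎

### 6.4. Proof of Theorem 2

*Upper bound for $\beta=0$.* Fix $\delta>0$, and let $\mathcal C_T=\{\pi(\cdot\mid T)\ge1/v\}$ with
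$$\log v=-\mathcal I+z_\alpha\sqrt{p/2}+\gamma^2/2+\delta\rho.$$
By Lemma 3 and (8), the coverage of $\mathcal C_T$ has lower limit strictly above $1-\alpha$. This proves the bound.

The set $\mathcal C_T$ is symmetric. Indeed, by (5) the likelihood of $M$ given $T$ is proportional to $e^{\langle T,M\rangle}\int e^{\langle N,D\rangle}\phi(N)w(N)\,dN$, which is invariant under $O(a)\times O(b)$.

If $\gamma^2=o(\sqrt p)$, the theorem now follows from $v_\alpha\le v_\alpha(\beta)\le v_\alpha(0)$. Passing to subsequences, we may assume $\rho\asymp\gamma^2$ for the rest of the proof.

*Upper bound for $\beta>0$.* Fix $0<c'<c<\sqrt{1-4^{-\beta}}$. Let $\omega$ contain $\lfloor2^{\beta n}\rfloor$ independent uniform points on the sphere of radius $\sqrt n$ in $\mathbb R^{a\times b}$. Let $W$ index the first point $G$ whose cosine with $N$ is at least $c$, with $W=1$ if there is none.

Each cosine has density proportional to $(1-u^2)^{(n-3)/2}$, so it exceeds $c$ with probability $(1-c^2)^{n/2}e^{o(n)}$. A suitable point therefore exists with probability tending to one, and its cosine tends to $c$. Its component orthogonal to $N$ has a uniform direction. Hence we can realize $G$ so that
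$$\|G-cN-\sqrt{1-c^2}\,\Gamma\|=o_P(\sqrt b).$$
By Lemma 1(3), $G$ is within $o_P(\sqrt b)$ of a rotation of the standard Gaussian matrix $cZ_{22}+\sqrt{1-c^2}\,O^\top\Gamma O'^\top$. So $\mathbb P(G\in\mathcal K_\varepsilon)\to1$ for some $\varepsilon\to0$.

Use the region $\mathcal C_T\cap\mathcal F_{c'\gamma}(G)$ if $G\in\mathcal K_\varepsilon$, and the empty set otherwise. Lemma 2, applied to $G\mathbf 1_{\{G\in\mathcal K_\varepsilon\}}$, and Lemma 1 give
$$\langle G,H_0\rangle=(c+o_P(1))\gamma\|H_0\|_{\rm F}.$$
The coverage is therefore that of $\mathcal C_T$ up to $o(1)$. By Lemma 4, the volume is at most $ve^{-(c'^2-o(1))\gamma^2/2}$. Let $c'\uparrow\sqrt{1-4^{-\beta}}$ and $\delta\downarrow0$.

*Lower bound.* We show that a $\beta$-region that is too small could be shrunk further, contradicting (1). Suppose that for some $\delta>0$, along a subsequence, there are $\beta$-regions $\mathcal C$ of level $1-\alpha$ and volume at most $v$, where
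$$\log v=-\mathcal I+z_\alpha\sqrt{p/2}+4^{-\beta}\gamma^2/2-3\delta\rho .$$
Put $t=\mathcal I-z_\alpha\sqrt{p/2}+\delta\rho$. With $\varepsilon\to0$ slowly, let
$$\mathcal E=\big\{\theta_0\in\mathcal C,\ \ i_Y\le t,\ \ \|N\|\le3\sqrt b,\ \ f(N\mid T)\le(2\pi e)^{-n/2}e^{\varepsilon n}\big\}.$$
By (8), $\liminf\mathbb P(i_Y\le t)>\alpha$. Together with Lemma 3, this gives $\liminf\mathbb P(\mathcal E)>0$. Let $\mathbb P'=\mathbb P(\cdot\mid\mathcal E)$ and $\Sigma=(T,W,\omega)$.

Let $\mu$ be the product of the $\mathbb P$-law of $(T,\omega)$ and counting measure for $W$. Under $\mathbb P'$, the density of $(\Sigma,N)$ with respect to $\mu\otimes dN$ is at most $(2\pi e)^{-n/2}e^{\varepsilon n}/\mathbb P(\mathcal E)$. The measure $\mu$ has mass at most $2^{\beta n}$, so the log-density of $\Sigma$ has $\mathbb P'$-mean at least $-\beta n\log2$. Hence, under $\mathbb P'$,
$$h(N\mid\Sigma)\ge\tfrac n2\log(2\pi e)-\beta n\log2-o(n).$$

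Lemma 5 supplies $G=G(N,\Sigma)$ which, under $\mathbb P'$, is standard Gaussian and independent of $\Sigma$, with
$$\mathbb E'\langle G,N\rangle\ge(2^{-\beta}-o(1))\,n .$$
Extend $G$ by zero where it is undefined. It is a function of $(Y,\omega)$.

Choose $0<c'<c<2^{-\beta}$ with $c'^2\ge4^{-\beta}-\delta$, and put $\mathcal C'=\mathcal C\cap\mathcal F_{c'\gamma}(G)$. Since $\mathbb E'\langle G,N\rangle^2\le9n^2$, the Cauchy–Schwarz inequality shows that $\mathbb P'(\langle G,N\rangle\ge cn)$ is bounded away from zero.

Apply Lemma 2 under $\mathbb P$ to $G\mathbf 1_{\{\|G\|\le3\sqrt b\}}$. Its conclusion, and that of Lemma 1, also hold under $\mathbb P'\le C\,\mathbb P$. Under $\mathbb P'$ the indicator equals one with probability tending to one. We obtain
$$\liminf\mathbb P'(\theta_0\in\mathcal C')>0 .$$

On the other hand, $\mathcal C$ and the map $\theta\mapsto H_\theta$ depend only on $\Sigma$. The Gaussian tail bound and Fubini's theorem give $\mathbb E'\nu(\mathcal C')\le ve^{-c'^2\gamma^2/2}$. Thus, with $\mathbb P'$-probability tending to one,
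$$\nu(\mathcal C')\le v':=v\,e^{-c'^2\gamma^2/2+\delta\rho/2}.$$
It follows that $\mathbb P(\theta_0\in\mathcal C',\ \nu(\mathcal C')\le v',\ i_Y\le t)$ is bounded away from zero. But by (1), this probability is at most $v'e^t\le e^{-\delta\rho}\to0$, a contradiction. ∎

### 6.5. Proof of Theorem 3

Note that $\mathcal F=\mathcal F_{c\hat\gamma}(N)$ and $\hat\gamma/\gamma\to1$ in probability. Lemma 2 with $\varrho=\gamma^2$ and $G=N\mathbf 1_{\{\|N\|\le3\sqrt b\}}$, together with Lemma 1, gives $\langle N,H_0\rangle=(1+o_P(1))\hat\gamma\|H_0\|_{\rm F}$. Hence $\mathbb P(\theta_0\in\mathcal F)\to1$.

By Lemma 1(3), $\mathbb P(N\in\mathcal K_\varepsilon)\to1$ for some $\varepsilon\to0$, and Lemma 4 gives the volume bound. All these events are rotation invariant, so their probabilities do not depend on $U,V$. ∎

### 6.6. Proof of Theorem 4

*The statistic at $\theta_0$.* Since $\hat U_\perp^\top T=0$ and $T\hat V_\perp=0$,
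$$H_0=(\hat U_\perp^\top U_\perp)\,T_{22}\,(V_\perp^\top\hat V_\perp). \tag{9}$$
Thus $\langle T_{22},R_{22}\rangle=\langle H_0,N\rangle$. Expanding $Z_{22}=T_{22}+R_{22}$ gives
$$\|Z_{22}\|_{\rm F}^2-\|N\|_{\rm F}^2=\|T_{22}\|_{\rm F}^2+2\langle H_0,N\rangle-\|U^\top R\|_{\rm F}^2-\|RV\|_{\rm F}^2+\|R_{11}\|_{\rm F}^2 .$$
Here $\|R_{11}\|_{\rm F}\le\|U^\top R\|_{\rm F}\|\hat V_\perp^\top V\|=o_P(\sqrt\rho)$. By Lemmas 1 and 2,
$$\ell(\theta_0)-\chi=\|Z_{22}\|_{\rm F}^2-\|N\|_{\rm F}^2=\gamma^2+o_P(\rho). \tag{10}$$

On the convex set $\{\|Z\|\le3\sqrt b\}$, the function in (10) has gradient $-2\Xi$, whose norm is $o(\sqrt p)$ by (4). A Lipschitz extension and the Poincaré inequality show that it equals a constant up to $o_P(\sqrt p)$. The constant is $o(p)$, because $\rho=o(p)$. Therefore $\max\{\ell(\theta_0),t_\alpha\}\le2p$ with probability tending to one, and
$$t_\alpha-\ell(\theta_0)=z_\alpha\sqrt{2p}-(\chi-p)+o_P(\sqrt p). \tag{11}$$

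*The volume.* Let $Y_\theta$ be the $r\times r$ matrix of $PYQ$ in orthonormal bases of the two ranges. Let $g$ be the density of $\Lambda$ rotated uniformly on both sides, plus standard Gaussian noise. Then
$$f(Y\mid\theta)=g(Y_\theta)\,(2\pi)^{-p/2}e^{-\ell(\theta)/2}\phi(N). \tag{12}$$
Define $\tilde g$ in the same way with noise variance $p$. Let $\tilde f(Y\mid\theta)$ be the density (12) with $\tilde g$ in place of $g$.

The inequality $\|y-m\|_{\rm F}^2\le2\|x-m\|_{\rm F}^2+2\|x-y\|_{\rm F}^2$ gives $\tilde g(y)\ge p^{-r^2/2}e^{-\|x-y\|_{\rm F}^2/p}g(x)$. Both densities depend only on singular values. Also $\sigma_j(Y_\theta)\le\hat\lambda_j$, so $\sum_j(\hat\lambda_j-\sigma_j(Y_\theta))^2\le\ell(\theta)$. It follows that
$$\tilde g(Y_\theta)\ge e^{-8}p^{-r^2/2}g(Y_{\theta_0})\qquad\text{whenever }\ell(\theta),\ \ell(\theta_0)\le2p. \tag{13}$$

Integrating over $\mathcal L_\alpha$, we get, with probability tending to one,
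$$\frac{\int\tilde f(Y\mid\theta)\,d\nu(\theta)}{f(Y)}\ge\nu(\mathcal L_\alpha)\,e^{-8}p^{-r^2/2}\exp\Big(i_Y-\frac{t_\alpha-\ell(\theta_0)}2\Big).$$
The left side is $O_P(1)$ by (2), and $r^2\log p=o(\sqrt p)$ by assumption. Now use (8), (11) and Theorem 1. ∎

### 6.7. Proof of Theorem 5

*Step 1: the determinant.* We claim that
$$d_\star\log\det\hat\Lambda=\frac{d_\star}2\sum_j\log(\lambda_j^2+d_\star)+o_P(\rho). \tag{14}$$
First,
$$\log\det(U^\top TT^\top U)=2\log\det\hat\Lambda+\log\det(I-\Lambda^{-1}A_1^\top A_1\Lambda^{-1}).$$
The last term is $-(1+o_P(1))as$ by Lemma 1. Second,
$$U^\top TT^\top U=\Lambda^2+d_2I+E-U^\top RR^\top U,\qquad E=\Lambda Z_{11}^\top+Z_{11}\Lambda+U^\top ZZ^\top U-d_2I .$$

Let $\Omega=(\Lambda^2+d_2I)^{-1/2}$. Computing Gaussian second moments gives $\mathbb E({\rm tr}\,\Omega E\Omega)^2\le Cs$ and $\mathbb E\|\Omega E\Omega\|_{\rm F}^2\le Crs$. Moreover,
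$$\|\Omega U^\top R\|_{\rm F}^2\le\|N\|^2\|A_1\Lambda^{-1}\|_{\rm F}^2/\lambda_r^2=o_P(as).$$
Since $r=o(a)$ and $as\to0$, expanding the log-determinant yields
$$2\log\det\hat\Lambda=\sum_j\log(\lambda_j^2+d_2)+as+o_P(as)+O_P(\sqrt s).$$
This implies (14), because $d_\star=d_2+a-r$, $d_\star as\le2\gamma^2$ and $d_\star\sqrt s=o(\sqrt p)$.

*Step 2: upper bound on $\mathcal I$.* By (5),
$$q(Y)=\frac{\tilde g(\hat\Lambda)\,\phi(N)}{{\rm vol}(\mathbb G)\,(\det\hat\Lambda)^{d_\star}\,w(N)}$$
is a sub-probability density. So (2) gives $i_Y\le\log\{f(Y\mid\theta_0)/q(Y)\}+O_P(1)$. Also,
$$\log w(N)\le-\|\hat\Lambda^{-1}\|_{\rm F}^2\|N\|_{\rm F}^2=-(1+o_P(1))\gamma^2.$$
Using (10), (12), (14), and (13) at $\theta=\hat\theta$, we find
$$i_Y\le\mathcal I_0-\tfrac32\gamma^2-(\chi-p)/2+o_P(\rho).$$
By (8), $\mathcal I\le\mathcal I_0-\frac32\gamma^2+o(\rho)$.

*Step 3: volumes near $\hat\theta$.* Parametrize the range of $P$ by $\hat U(I-X_1^\top X_1)^{1/2}+\hat U_\perp X_1$, and that of $Q$ by $X_2$ in the same way. The singular values of $X_1$ are the sines of the principal angles $\vartheta_j$. Under $\nu$, these angles have density proportional to
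$$\prod_j\sin^{a-r}\vartheta_j\prod_{j<k}|\sin^2\vartheta_j-\sin^2\vartheta_k|$$
(James, 1954). Comparing with Lebesgue measure in singular value coordinates gives
$$d{\rm vol}=\prod_{i=1}^2\det(I-X_i^\top X_i)^{-1/2}\,dX_1\,dX_2 .$$
Moreover, ${\rm dist}^2(\theta,\hat\theta)=2\|X_1\|_{\rm F}^2+2\|X_2\|_{\rm F}^2$. The density is therefore $1+o(1)$ on sets where this distance is $o(1)$. Recall also that a Euclidean ball of squared radius $t$ in $\mathbb R^p$ has log-volume $\frac p2\log(2\pi et/p)+O(\log p)$.

*Step 4: lower bound on $\mathcal I$.* Consider
$$\Psi(\theta)=\|(I-P)T\|_{\rm F}^2+\|T(I-Q)\|_{\rm F}^2=\|X_1\hat\Lambda\|_{\rm F}^2+\|X_2\hat\Lambda\|_{\rm F}^2 .$$
Since $TR^\top=0$,
$$\|U_\perp^\top T\|_{\rm F}^2=\|Z_{21}\|_{\rm F}^2+\|Z_{22}\|_{\rm F}^2-\|N\|_{\rm F}^2+\|U^\top R\|_{\rm F}^2 .$$
The analogous identity holds for $TV_\perp$. By (10) and Lemma 2, $\Psi(\theta_0)=\chi+4\gamma^2+o_P(\rho)$.

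Fix $\delta>0$ and take the $0$-region $\{\Psi\le p+4\gamma^2+z_\alpha\sqrt{2p}+\delta\rho\}$. Empty it if $\hat\lambda_r<\lambda_r/2$ or if the remainder in (14) exceeds $\delta\rho$ in absolute value. This region eventually has level $1-\alpha$. On it, ${\rm dist}^2=O(p/\lambda_r^2)=o(1)$. Applying Step 3 and letting $\delta\downarrow0$ gives
$$\log v_\alpha(0)\le-\mathcal I_0+2\gamma^2+z_\alpha\sqrt{p/2}+o(\rho).$$
Theorems 1 and 2 now give $\mathcal I\ge\mathcal I_0-\frac32\gamma^2-o(\rho)$.

*Step 5: Xia's region.* We have $B_\infty\sim2d_\star s\to0$ and $\sigma/B_\infty\sim\kappa\sqrt{2/p}\to0$. By Step 3, for fixed $z$ the ball $\mathcal B_z=\{{\rm dist}^2\le B_\infty+z\sigma\}$ satisfies
$$\log\nu(\mathcal B_z)+\mathcal I_0=\frac p2\log\frac{B_\infty/r}{(\prod_jB^{(j)})^{1/r}}+\frac{d_\star}2\sum_j\log\frac{B^{(j)}(\lambda_j^2+d_\star)}{2d_\star}+\kappa z\sqrt{\frac p2}+o(\kappa\sqrt p).$$
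The middle term is $(2+o(1))\gamma^2$, by the identity
$$\frac{B^{(j)}}{2d_\star}\Big(\lambda_j^2+d_\star+\frac n{\lambda_j^2}\Big)=1+\frac{4n}{d_\star\lambda_j^2}+\frac n{\lambda_j^4}.$$
By Theorem 1 and Steps 2 and 4, $\log v_\alpha=-\mathcal I_0+\frac32\gamma^2+z_\alpha\sqrt{p/2}+o(\rho)$. Subtracting proves the formula for balls.

Finally, with $z=z_{\alpha/2}>0$, the ratio of the inner ball of $\mathcal M_\alpha$ to the outer ball is
$$(1+o(1))\Big(\frac{B_\infty-z\sigma}{B_\infty+z\sigma}\Big)^{p/2}\to0.$$
So the formula also holds for $\mathcal M_\alpha$. ∎

## Appendix: Supporting lemmas

**Proof of Lemma 1.** (1) We have $\|\hat U^\top ZV\|\le\|Z_{11}\|+\|\hat P-P_0\|\|ZV\|=o_P(\sqrt a)$. Since $r=o(a)$, the Gram matrix of $\hat U_\perp^\top ZV$ is therefore $aI+o_P(a)$ in operator norm. In the same way, that of $\hat V_\perp^\top Z^\top U$ is $bI+o_P(b)$.

For $A_2$, observe that $A_2+\hat V_\perp^\top Z^\top U=\hat V_\perp^\top R^\top U$, which is $o_P(\sqrt b)$ by (3).

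For $A_1$, the eigenvalues of $NN^\top$ lie between the least eigenvalue of $ZV_\perp V_\perp^\top Z^\top$ and $\|Z\|^2$. Hence $NN^\top-d_2I$, like $ZZ^\top-d_2I$, has norm $O_P(\sqrt{ab})$. Substitute $Y=M+Z$ into
$$\hat U_\perp^\top(YY^\top-d_2I)U\Lambda^{-1}=(NN^\top-d_2I)\hat U_\perp^\top U\Lambda^{-1}.$$
This gives
$$A_1(I+Z_{11}^\top\Lambda^{-1})+\hat U_\perp^\top ZV=O_P(\sqrt{ab}/\lambda_r)=o_P(\sqrt a).$$
Since $\|Z_{11}\|/\lambda_r=o_P(1)$, the claim follows.

(2) Part (1) gives $\|D\|_{\rm F}=(1+o_P(1))\gamma$. Next, $H_0-D=A_1\Lambda^{-1}(T_{11}-\Lambda)\Lambda^{-1}A_2^\top$ has Frobenius norm $O_P(\gamma\sqrt b/\lambda_r)=o_P(\gamma)$. The outer factors in (9) are within $o_P(1)$ of orthogonal matrices, which gives the claim for $T_{22}$.

(3) Use $Z_{22}=T_{22}+(U_\perp^\top\hat U_\perp)N(\hat V_\perp^\top V_\perp)$. The outer factors are again nearly orthogonal, and $\|T_{22}\|=o_P(\sqrt b)$ by (3). ∎

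**Proof of Lemma 3.** Let $f_0$ be the probability density proportional to $\phi w$, and put $\psi(t)=\log\int e^{t\langle N,D\rangle}f_0(N)\,dN$. By (5),
$$f(N\mid T,M)=e^{\xi}f_0(N),\qquad \xi=\langle N,D\rangle-\psi(1).$$
Each factor of $w$ is the determinant of the positive definite matrix $\begin{pmatrix}I&N/\hat\lambda_j\\N^\top/\hat\lambda_j&I\end{pmatrix}$, which is affine in $N$. So $w$ is log-concave.

A standard Gaussian density multiplied by a log-concave function has, after normalization, covariance at most the identity (Brascamp and Lieb, 1976). Hence $\psi''\le\|D\|_{\rm F}^2$. Given $(T,M)$, the variable $\xi$ has mean $\int_0^1t\psi''(t)\,dt\le\|D\|_{\rm F}^2/2$ and variance at most $\|D\|_{\rm F}^2$. Bayes' rule gives
$$i_Y-i_T=\xi+\log\frac{f(N\mid T,\theta_0)}{f(N\mid T,M)}+\log\frac{f_0(N)}{f(N\mid T)} .$$
Both ratios are $O_P(1)$ by (2). With Lemma 1(2), this proves the first claim.

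For the second claim, write $f(N\mid T,M)=\phi(N-D)w(N)/\mathbb E_\Gamma w(D+\Gamma)$. With probability tending to one, $\|D\|\le\sqrt b$ and $\hat\lambda_j\ge\lambda_j/2$ for all $j$. Then $w(D+\Gamma)\ge e^{-C\gamma^2}$ on $\{\|\Gamma\|\le3\sqrt b\}$. Since $w\le1$,
$$f(N\mid T,M)\le2e^{C\gamma^2}\phi(N-D).$$
Finally, $\gamma^2=o(n)$, $\|N-D\|_{\rm F}^2=n+o_P(n)$, and $f(N\mid T)/f(N\mid T,M)=O_P(1)$ by (2). ∎

**Proof of Lemma 4.** Fix $H$, and let $F(G)=\mathbb E\exp\langle G,O_1HO_2^\top\rangle$ with $O_1,O_2$ Haar distributed. The function $F$ is convex and invariant under rotations on both sides. It is therefore monotone under weak majorization of singular values.

Put $m_k=\mathbb E\sigma_k(\Gamma)$. Since $\sum_j\sigma_j(\Gamma)\ge\|\Gamma\|_{\rm F}^2/\|\Gamma\|$, we have
$$\sum_{j\le k}m_j\ge\frac ka\sum_{j\le a}m_j\ge ck\sqrt b.$$
So the singular values of $G\in\mathcal K_\varepsilon$ are weakly majorized by $(1+C\varepsilon)(m_k)_k$. Jensen's inequality gives
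$$F(G)\le\mathbb E F\big((1+C\varepsilon)\Gamma\big)=\exp\{(1+C\varepsilon)^2\|H\|_{\rm F}^2/2\}.$$
By Chernoff's bound, $\mathcal F_t(G)$ occupies at most the fraction $\exp\{-t^2/(2(1+C\varepsilon)^2)\}$ of each orbit of $O(a)\times O(b)$ in $\mathbb G$. Integrate over the orbits contained in $\mathcal C$. ∎

**Proof of Lemma 5.** First let $\xi$ be a scalar with density $f$ and distribution function $F$. Put $G=\Phi^{-1}(F(\xi))$ and $\varphi=\Phi'$. Integration by parts and Jensen's inequality give
$$\mathbb E[G\xi]=\int\varphi\big(\Phi^{-1}(F(x))\big)\,dx\ \ge\ \mathbb E\frac{\varphi(G)}{f(\xi)}\ \ge\ \frac{e^{h(\xi)}}{\sqrt{2\pi e}} .$$
In general, define $G_k$ in this way from the conditional law of $\xi_k$ given $(\xi_1,\dots,\xi_{k-1},\Sigma)$. The $G_k$ are independent standard normal variables, independent of $\Sigma$. Sum the scalar inequality over $k$, then apply Jensen's inequality and the chain rule for entropy. ∎
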